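\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bk}[2]{\langle #1 | #2 \rangle}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\pd}{p_{dark}}

\begin{document}

\title{A Short Proof of the Leakage Bounds for\\ Practical Quantum Appointment Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Touchette, Lovitz and L\"utkenhaus on the quantum information cost of their coherent-state protocol for appointment scheduling. We keep their protocol and their honest-but-curious model, and one argument covers both ideal devices and devices with loss, detector inefficiency and dark counts. The proof needs nothing deeper than strong subadditivity: one lemma prices a single run of the $AND$ subroutine, and the rest is a count of the expected number of runs. The resulting bounds are sharper and hold for every calendar size and sample size. We also show that their claim that the error is at most the dark count probability holds when the illuminated detector clicks with probability at least $1/2$, and can fail otherwise.
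\end{abstract}

\section{Introduction}

Two parties who compute on private inputs can be charged for the bits they send, or only for what those bits disclose about the inputs. We are concerned with the second measure, the \emph{information leakage}, for parties who follow the protocol but keep everything they see. In appointment scheduling, Alice and Bob hold sets $x,y\subseteq[n]$ of free dates. Both must output a date in $x\cap y$, or $\emptyset$ if there is none. Classical protocols leak $\Omega(n)$ bits~\cite{BGPW}. Touchette, Lovitz and L\"utkenhaus~\cite{TLL} found a protocol on two optical modes that leaks $\widetilde O(n^{2/3})$ bits with ideal devices, and that keeps a constant-factor advantage when the imperfections are small enough. It checks a random sample of dates classically, then runs an optical $AND$ subroutine on each remaining date until the outcome is conclusive.

The analysis in Ref.~\cite{TLL} first reduces the whole protocol to a stand-alone $AND$ protocol, on a distribution with no mass on $(1,1)$. The reduction uses four structural properties of quantum information cost that come from Refs.~\cite{Tou,BGKMT}: subadditivity, concavity, quasi-convexity and the discarding of side information. It also needs a lemma on rerunning inconclusive protocols, and an estimate of the posterior distribution after sampling, with a case distinction and a tail cut-off. Can one do without this reduction?

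One can. Suppose that during a run of the subroutine both parties were told whether its date lies in $x\cap y$. Every pulse would then be in a pure state known to both, except for the pulses that Bob discards. Those form a mixture of just two pure states. By the chain rule, the hint costs at most its entropy in each term of the leakage. That entropy is small on average: if a fraction $t$ of the dates are common, a sample of size $s$ misses all of them with probability $(1-t)^s$, and
\[
t(1-t)^s\le \frac1{es}.
\]
The leakage is thus controlled by two expectations, the number of runs and the number of runs on common dates. Both can be bounded one input at a time. We use none of the four structural properties, no rerunning lemma and no estimate of the posterior distribution.

Theorems~\ref{thm:ideal} and~\ref{thm:exp} below imply the leakage bounds in Theorems~1 and~2 of Ref.~\cite{TLL} for all parameters allowed there. They replace the quantity $\frac{2\ln n}{s}+\frac1n$ in those bounds by $\frac1{es}$, and they drop the restrictions on $n$ and $s$. One side claim cannot be proved as stated. Theorem~2 of Ref.~\cite{TLL} says that the error probability never exceeds the dark count probability, and this is false for weak pulses (Remark~\ref{rem:error}). We prove an error bound for all pulse strengths. It gives the original claim whenever the illuminated detector clicks with probability at least $1/2$.

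\textbf{Related Works.} The closest work is Ref.~\cite{TLL}; see also the thesis of Lovitz~\cite{Lov}. We know of no later proof of these bounds. Besides the protocol and the device model, we take one idea from Ref.~\cite{TLL}, and reprove it: the costs of the discarded pulses telescope to the entropy of a mixture of two pure states. Quantum information cost is due to Touchette~\cite{Tou}, and the form we use is due to Lauri\`ere and Touchette~\cite{LT}. Sampling to thin out the intersection goes back to Braverman, Garg, Pankratov and Weinstein~\cite{BGPW}, and was carried over to quantum protocols by Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT}. Paying for the entropy of a rare event in every message is also the idea behind the continuity bound of Ref.~\cite{BGKMT}. Our contribution is to make this payment directly inside the full protocol, where it leaves only a counting problem. The cost of pure-state messages was studied by Chailloux, Kerenidis and Lauri\`ere~\cite{CKL}. On the side of lower bounds, Yao and Zhou~\cite{YZ} recently showed that bounded-error $r$-message protocols for $AND$ have cost $\Omega(1/r)$ on the uniform distribution over its zero inputs.

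\textbf{Organization.} Section~\ref{sec:ideal} recalls the protocol and states the bound for ideal devices. Section~\ref{sec:exp} adds the imperfections, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:def} defines the leakage and lists the entropy facts we use. Appendix~\ref{app:proof} proves both theorems.

\section{Coherent-state Protocol}\label{sec:ideal}

A \emph{pulse} of amplitude $\gamma$ and angle $\phi$ is the two-mode coherent state
\[
\ket{\gamma;\phi}=\ket{\gamma\cos\phi}\otimes\ket{\gamma\sin\phi}.
\]
A beam-splitter $R_\theta$ maps $\ket{\gamma;\phi}$ to $\ket{\gamma;\phi+\theta}$. The overlap formula for coherent states gives
\begin{equation}\label{eq:overlap}
\bk{\gamma;0}{\gamma;\theta}=\exp\left[-|\gamma|^2(1-\cos\theta)\right].
\end{equation}
Fix integers $n,r,s\ge1$ and an amplitude $\alpha\neq0$, and put $\theta=\frac{\pi}{2r}$. We identify subsets of $[n]$ with their indicator strings. The protocol of Ref.~\cite{TLL} has three layers.

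\begin{framed}
\noindent\textbf{Protocol $\widetilde\Pi_A$} on bits $a$ (Alice) and $b$ (Bob):

\smallskip
\noindent Alice starts with the pulse $\ket{\alpha;0}$. The following round is performed $r$ times.
\begin{enumerate}
\item Alice applies $R_\theta$ if $a=1$. In either case she sends the pulse to Bob.
\item If $b=1$, Bob sends it back. If $b=0$, he discards it and sends a new pulse $\ket{\alpha;0}$.
\end{enumerate}
Alice then puts a threshold detector on each mode and sends Bob a \emph{report} of the result. The outcome is ``0'' if the first detector alone clicks, ``1'' if the second alone clicks, and inconclusive otherwise.
\end{framed}

\begin{framed}
\noindent\textbf{Protocol $\Pi_A$} on bits $a,b$:
\begin{enumerate}
\item Repeat $\widetilde\Pi_A$ until the outcome is conclusive.
\item On outcome ``0'', return $0$. On outcome ``1'', \emph{verify} by exchanging $a$ and $b$, and return $ab$.
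\end{enumerate}
\end{framed}

\begin{framed}
\noindent\textbf{Protocol $\Pi_D$} on calendars $x,y\in\{0,1\}^n$:
\begin{enumerate}
\item Draw $s$ independent uniform dates with shared randomness. Let $S$ be the set drawn.
\item Alice sends $(x_j)_{j\in S}$. Bob answers with the first date of $S\cap x\cap y$, or says that there is none. If he names a date, both output it and stop.
\item Otherwise, run $\Pi_A$ on $(x_j,y_j)$ for every $j\notin S$. Output the first date on which it returns $1$, or $\emptyset$ if there is no such date.
\end{enumerate}
\end{framed}

The rotations accumulate only when $a=b=1$. Writing $z=ab$, the pulse in round $i$ therefore has angle $(a+(i-1)z)\theta$ when it leaves Alice and angle $iz\theta$ when it leaves Bob. The final angle is $z\pi/2$, so all the light reaches the detector that indicates $z$.

The leakage $\QIC$ is defined in Appendix~\ref{app:def}. We write $h$ for the binary entropy, $\log$ for the logarithm in base $2$, and $e$ for the base of the natural logarithm $\ln$.

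\begin{theorem}\label{thm:ideal}
Let $n,r,s\ge1$ and $\alpha\ne0$. With ideal devices, $\Pi_D$ has zero error and
\[
\QIC(\Pi_D)\le s+\log(s+1)+\frac{n}{1-e^{-|\alpha|^2}}\left[h\left(\frac{1-F}{2}\right)+2(2r+1)\,h\left(\frac1{es}\right)\right],
\]
where $F=\exp\left[-r|\alpha|^2\left(1-\cos\frac{\pi}{2r}\right)\right]$.
\end{theorem}

For comparison, Theorem~1 of Ref.~\cite{TLL} assumes $n\ge4$ and $8\ln n\le s\le n$, and its bound is
\begin{equation}\label{eq:old}
s+\log s+1+\frac{n}{1-p}\max\left[\frac{2m}{n},\ h\left(\frac{1-F}{2}\right)+2m\,h\left(\frac{2\ln n}{s}+\frac1n\right)\right]
\end{equation}
with $m=2r+1$ and $p=e^{-|\alpha|^2}$. Under those assumptions $\frac1{es}\le\frac{2\ln n}{s}+\frac1n\le\frac12$. Since $h$ increases on $[0,\frac12]$ and $\log(s+1)\le\log s+1$, Theorem~\ref{thm:ideal} implies that bound.

For $\alpha=1$ we have $1-F\le\pi^2/(8r)$. The choice $r=\lceil(n\log n)^{1/3}\rceil$ and $s=r^2$ then gives $\QIC(\Pi_D)=O((n\log n)^{2/3})$ with ideal devices.

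\section{Accounting for Experimental Errors}\label{sec:exp}

The device model of Ref.~\cite{TLL} has three parameters. Each transmission multiplies the amplitude by $\sqrt\eta$. The detectors have efficiency $\eta_{det}$. Each detector also has, independently, a dark count with probability $\pd$. To offset the loss, the parties inject stronger pulses, so that the pulse arriving at the detectors has amplitude $\alpha$ (called $\alpha_{out}$ in Ref.~\cite{TLL}).

\begin{framed}
\noindent\textbf{Protocol $\widetilde\Pi'_A$} on bits $a,b$:

\smallskip
\noindent Proceed as in $\widetilde\Pi_A$, with two changes. Alice's initial pulse has amplitude $\alpha/\eta^{r}$, and a new pulse prepared by Bob in round $i$ has amplitude $\alpha/\eta^{r-i+1/2}$.
\end{framed}

From now on $\Pi_A$ and $\Pi_D$ use this subroutine. Loss does not affect the angles. With $\beta_i=\alpha/\eta^{r-i+1}$ and $z=ab$, the evolution on all four inputs is
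\begin{equation}\label{eq:pulses}
\begin{array}{ll}
\text{emitted by Alice in round $i$:}&\ket{\beta_i;\,(a+(i-1)z)\theta},\\[2pt]
\text{emitted by Bob in round $i$:}&\ket{\sqrt\eta\,\beta_i;\,iz\theta},\\[2pt]
\text{arriving at the detectors:}&\ket{\alpha;\,z\pi/2}.
\end{array}
\end{equation}
Exactly one detector is illuminated. It stays silent with probability
\[
u=(1-\pd)\,e^{-\eta_{det}|\alpha|^2},
\]
while the other one clicks with probability $\pd$. On every input, the outcome is therefore inconclusive with the same probability
\[
p=u(1-\pd)+(1-u)\pd .
\]

\begin{theorem}\label{thm:exp}
Let $n,r,s\ge1$, $\alpha\neq0$, $\eta,\eta_{det}\in(0,1]$ and $\pd\in[0,1)$. Every date that $\Pi_D$ outputs lies in $x\cap y$. If $x\cap y\ne\emptyset$, the output is $\emptyset$ with probability at most $u\,\pd/(1-p)$, which is at most $\pd$ when $u\le\frac12$. For every value of $u$,
\[
\QIC(\Pi_D)\le s+\log(s+1)+\frac{n}{1-p}\left[h\left(\frac{1-\tilde F}{2}\right)+2(2r+1)\,h\left(\frac1{es}\right)+2\pd\right],
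\]
where
\[
\tilde F=\exp\left[-|\alpha|^2\left(1-\cos\frac{\pi}{2r}\right)\sum_{k=1}^r\eta^{-2k}\right].
\]
\end{theorem}

Theorem~\ref{thm:ideal} is the case $\eta=\eta_{det}=1$, $\pd=0$. For $\eta<1$ the sum in $\tilde F$ equals $(\eta^{-2r}-1)/(1-\eta^2)$, so $\tilde F$ and $p$ are the quantities in Theorem~2 of Ref.~\cite{TLL}. The leakage bound of that theorem is~\eqref{eq:old} with this $p$, with $\tilde F$ in place of $F$ and with $m=2r+3$, plus $2n\pd/(1-p)$. It follows from Theorem~\ref{thm:exp} by the same comparison as before.

\begin{remark}\label{rem:error}
\normalfont
Ref.~\cite{TLL} states the error bound $\pd$ without the condition $u\le\frac12$. The condition holds at $\alpha=1$, $\eta_{det}=0.9$, the operating point considered there, where $u<0.41$. It cannot be dropped, because each repetition of the subroutine is a new chance for a dark count. With exactly one common date, the error is exactly $(1-\frac1n)^s\,u\,\pd/(1-p)$ (Appendix~\ref{app:error}). If $u>\frac12$ and $\pd>0$, then $u>1-p$, so this exceeds $\pd$ for $s=\lceil8\ln n\rceil$ and all large $n$. As a numerical example, $n=10^4$, $s=100$, $u=0.8$ and $\pd=0.01$ give an error above $0.038$.
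\end{remark}

\section{Discussion}\label{sec:disc}

The proof shows which features of the protocol keep its leakage low. Bob's pulses, and the pulse that Alice measures, depend on the inputs only through their $AND$. Any other dependence on Alice's bit is confined to pulses that Bob never returns, so it is paid for once per run. Finally, the sample makes runs on common dates rare.

The entropy of the hint is paid in every round, which is the source of the factor $2r+1$. Such a factor cannot be avoided for quantum $AND$ protocols in general~\cite{BGKMT}. We do not claim that the constants in our bounds are optimal. As in Ref.~\cite{TLL}, the results concern parties who follow the protocol.

\appendix
\section*{Appendix}

\section{Information Leakage}\label{app:def}

\subsection{Definition}

We write $H$ for the von Neumann entropy, $H(C|W)=H(CW)-H(W)$, and $I(C;Q|W)=H(C|W)-H(C|QW)$.

\begin{definition}[\cite{Tou,LT}]
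Let the classical inputs $X,Y$ have distribution $\mu$. While a message $C$ is in transit, let $A$ and $B$ be all that Alice and Bob hold besides their inputs. The \emph{cost} of $C$ is
\[
I(C;X|YB)+I(C;Y|XA).
\]
We call the two summands \emph{Bob's term} and \emph{Alice's term}. The sum of the costs of all messages of $\Pi$ is $\QIC(\Pi,\mu)$, and $\QIC(\Pi)=\sup_\mu\QIC(\Pi,\mu)$.
\end{definition}

As in Ref.~\cite{TLL}, local operations are isometries controlled by the inputs, so nothing is erased. A pulse that Bob discards stays in $B$. Detection is an isometry from the final pulse to the report and a register $D$ that stays with Alice. Both parties keep copies of the sample and of all classical messages; either copy is classical once the other party is traced out. Light lost in transit counts as part of the message and ends up in the receiver's memory. We may therefore take a message to be the pulse as emitted, and regard loss as an isometry on the receiver's side.

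A message that is not sent is represented by a fixed blank state. The dates may be processed in sequence or in parallel. Indeed, by the chain rule a bundle $CC'$ sent by Alice costs
\[
\big[I(C;X|YB)+I(C;Y|XAC')\big]+\big[I(C';X|YBC)+I(C';Y|XA)\big],
\]
which is the cost of sending $C$ and then $C'$. The same holds for Bob. So we treat each pulse, report and verification bit as a separate message.

\subsection{Properties}

At any time, on each input, the state of the protocol is a finite superposition of product vectors, so finite-dimensional entropy theory applies. We use the chain rule, invariance under isometries, and the fact that conditioning on a classical register is averaging over its values. We also use two standard inequalities: strong subadditivity~\cite{LR}, which says $H(C|QW)\le H(C|W)$, and $H(Z|W)\ge0$ for classical $Z$.

If $Z$ is classical and $E$ is a classical variable that can be read from $W$, these give
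\begin{equation}\label{eq:classical}
I(Z;Q|W)\le H(Z|W)\le H(Z|E).
\end{equation}
Entropy is additive on product states, so
\begin{equation}\label{eq:product}
I(C;Q|DW)=0\quad\text{if $CD$ is in a product state with $QW$.}
\end{equation}
In particular, a term vanishes if its message is in a pure state determined by classical variables on which the term conditions.

\section{Information Leakage Analysis for the Appointment Scheduling Protocol}\label{app:proof}

It suffices to prove Theorem~\ref{thm:exp}. We state a bound for one run of the subroutine and deduce the leakage bound from it. We then prove that bound, and finish with the error probability.

\subsection{$\QIC$ for $\Pi_D$}

Fix $\mu$. A \emph{run} is one execution of $\widetilde\Pi'_A$ inside $\Pi_D$, together with the verification if one follows. For a date $j$ and an integer $k\ge1$, let $E_{jk}$ be the indicator that a $k$th run on date $j$ takes place. Both parties know $E_{jk}$ from the sample and the earlier classical messages. Put $Z_{jk}=E_{jk}X_jY_j$.

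\begin{lemma}\label{lem:run}
Write $E=E_{jk}$ and $Z=Z_{jk}$. The messages of the $k$th run on date $j$ have total cost at most
\[
\Pr[E=1]\left(h\left(\frac{1-\tilde F}{2}\right)+2\pd\right)+(4r+1)\,H(Z|E)+2\Pr[Z=1].
\]
\end{lemma}

\begin{proof}[Proof of the leakage bound in Theorem~\ref{thm:exp}]
Each of the two messages of the sampling stage is a function of classical data held by its sender. The sender's term is thus zero, and the receiver's term is at most $H(C|S)$ by~\eqref{eq:classical}. Given $S$, the two messages take at most $2^s$ and $s+1$ values. Together they cost at most $s+\log(s+1)$.

Next we count runs. Put $\delta=\frac1{es}<\frac12$. Once started, $\Pi_A$ makes $1/(1-p)$ runs in expectation, whatever its input. It is started on at most $n$ dates. On an input with $tn$ common dates, the expected number of common dates on which it is started is at most $tn(1-t)^s\le nte^{-st}\le n\delta$. Averaging over $\mu$ gives
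\begin{equation}\label{eq:count}
\sum_{j,k}\Pr[E_{jk}=1]\le\frac{n}{1-p},\qquad \sum_{j,k}\Pr[Z_{jk}=1]\le\frac{n\delta}{1-p}.
\end{equation}

Let $w\mapsto c_0+c_1w$ be the tangent to $h$ at $\delta$. It lies above $h$ by concavity, and $c_0,c_1\ge0$ because $h(0)=0$ and $\delta<\frac12$. Since $Z_{jk}=0$ whenever $E_{jk}=0$,
\[
H(Z_{jk}|E_{jk})\le c_0\Pr[E_{jk}=1]+c_1\Pr[Z_{jk}=1].
\]
By~\eqref{eq:count}, these entropies sum to at most $n(c_0+c_1\delta)/(1-p)=n\,h(\delta)/(1-p)$. Summing Lemma~\ref{lem:run} over $j$ and $k$ therefore bounds the cost of all runs by
\[
\frac{n}{1-p}\left[h\left(\frac{1-\tilde F}{2}\right)+2\pd+(4r+1)\,h(\delta)+2\delta\right].
\]
Finally, $2\delta\le h(\delta)$ by concavity.
\end{proof}

\subsection{$\QIC$ for one run of the $AND$ subroutine}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
The $2r$ pulses and the report contribute $4r+2$ terms. Alice's term for her first pulse is zero, since $E$ and $X_j$ determine that pulse. In each of the other $4r+1$ terms we add $Z$ to the conditioning. By the chain rule and~\eqref{eq:classical},
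\[
I(C;X|YB)\le I(C;XZ|YB)\le H(Z|E)+I(C;X|YBZ),
\]
and likewise for Alice's terms. This accounts for $(4r+1)H(Z|E)$. It remains to bound the terms conditioned on $Z$. When $E=0$ all messages are blank and contribute nothing. So condition on $E=1$, and read the states from~\eqref{eq:pulses} with $a=X_j$ and $z=Z$.

\smallskip
\emph{Bob's pulses.} These are pure states determined by $Z$. Both terms vanish.

\smallskip
\emph{The report.} The measured pulse is a pure state determined by $Z$. Given $Z$, the report and Alice's detector register $D$ are therefore jointly in a product state with everything else. Both terms vanish by~\eqref{eq:product}.

\smallskip
\emph{Alice's pulses $C_1,\dots,C_r$.} These are pure states determined by $X_j$ and $Z$, so Alice's terms vanish. When $Y_j=1$ we have $X_j=Z$, so Bob's terms vanish as well. Now condition also on $Y_j=0$, which fixes $Z=0$. When $C_i$ is sent, Bob holds all of $C_1,\dots,C_{i-1}$, up to the isometry describing loss. Since $C_i$ is pure given $X$, strong subadditivity gives
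\[
I(C_i;X|YB)=H(C_i|YB)\le H(C_i|C_1\cdots C_{i-1}).
\]
The sum over $i$ is at most $H(C_1\cdots C_r)$. The state of $C_1\cdots C_r$ is a mixture of the two vectors $\psi_a=\bigotimes_{i}\ket{\beta_i;a\theta}$, $a\in\{0,1\}$, and $\bk{\psi_0}{\psi_1}=\tilde F$ by~\eqref{eq:overlap}. Both vectors have squared overlap $(1+\tilde F)/2$ with the unit vector along $\psi_0+\psi_1$. The mixture thus has an eigenvalue at least $(1+\tilde F)/2$. As its rank is at most two, its entropy is at most $h((1-\tilde F)/2)$. The event on which we conditioned has probability at most $\Pr[E=1]$, so these terms contribute at most $\Pr[E=1]\,h((1-\tilde F)/2)$.

\smallskip
Only the two verification messages are left, and we bound their cost directly. Let $V$ be the indicator, known to both parties, that the run takes place and has outcome ``1''. Each message is its sender's input bit if $V=1$ and is blank otherwise. The sender's term is zero, and the receiver's term is at most $H(C|V)\le\Pr[V=1]$ by~\eqref{eq:classical}. When $Z=0$, outcome ``1'' requires a dark count in the second detector. Hence the two messages cost at most
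\[
2\Pr[V=1]\le2\Pr[Z=1]+2\pd\Pr[E=1].
\]
Adding the contributions proves the lemma.
\end{proof}

\subsection{Error of $\Pi_D$}\label{app:error}

A date is output only after a classical check that $x_j=y_j=1$, so it always lies in $x\cap y$. On a common date, a run has outcome ``0'' with probability $u\,\pd$ and outcome ``1'' with probability $(1-u)(1-\pd)$. These add up to $1-p>0$. The first conclusive outcome is therefore ``0'' with probability
\[
\varepsilon=\frac{u\,\pd}{1-p}.
\]
Suppose $x\cap y\neq\emptyset$, and fix a common date. The output can be $\emptyset$ only if the sample misses that date and $\Pi_A$ then returns $0$ on it. This has probability at most $(1-\frac1n)^s\varepsilon\le\varepsilon$. If it is the only common date, the error is exactly $(1-\frac1n)^s\varepsilon$. Lastly,
\[
(1-p)-u=(1-2u)(1-\pd),
\]
so $u\le1-p$ exactly when $u\le\frac12$, and in that case $\varepsilon\le\pd$. This completes the proof of Theorem~\ref{thm:exp} and justifies Remark~\ref{rem:error}.

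\begin{thebibliography}{9}

\bibitem{BGPW}
Mark Braverman, Ankit Garg, Denis Pankratov, and Omri Weinstein.
\newblock From information to exact communication.
\newblock In {\em Proceedings of the 45th ACM Symposium on Theory of Computing}, pages 151--160, 2013.

\bibitem{TLL}
Dave Touchette, Benjamin Lovitz, and Norbert L\"utkenhaus.
\newblock Practical quantum appointment scheduling.
\newblock arXiv:1801.02771, 2018. Statements and numbering refer to the version of January 2018.

\bibitem{Tou}
Dave Touchette.
\newblock Quantum information complexity.
\newblock In {\em Proceedings of the 47th ACM Symposium on Theory of Computing}, pages 317--326, 2015.

\bibitem{BGKMT}
Mark Braverman, Ankit Garg, Young Kun Ko, Jieming Mao, and Dave Touchette.
\newblock Near-optimal bounds on bounded-round quantum communication complexity of disjointness.
\newblock In {\em Proceedings of the 56th IEEE Symposium on Foundations of Computer Science}, pages 773--791, 2015. arXiv:1505.03110.

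\bibitem{Lov}
Benjamin Lovitz.
\newblock {\em Practical Quantum Fingerprinting and Appointment Scheduling}.
\newblock Thesis, University of Waterloo, 2017.

\bibitem{LT}
Mathieu Lauri\`ere and Dave Touchette.
\newblock The flow of information in interactive quantum protocols: the cost of forgetting.
\newblock arXiv:1701.02062, 2017.

\bibitem{CKL}
Andr\'e Chailloux, Iordanis Kerenidis, and Mathieu Lauri\`ere.
\newblock The information cost of quantum memoryless protocols.
\newblock arXiv:1703.01061, 2017.

\bibitem{YZ}
Penghui Yao and Yifan Zhou.
\newblock Information potential: a variational approach to quantum information complexity.
\newblock arXiv:2609.39328, 2026.

\bibitem{LR}
Elliott H. Lieb and Mary Beth Ruskai.
\newblock Proof of the strong subadditivity of quantum-mechanical entropy.
\newblock {\em Journal of Mathematical Physics}, 14:1938--1941, 1973.

\end{thebibliography}

\end{document}
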